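# A Short Proof of the 3-Approximation for the Minimization Variant of the Order-Preserving Submatrix Problem

Claude

*Autonomous unpublished manuscript*

The MinOPSM problem asks for rows and columns of an $m\times n$ matrix whose deletion leaves an order-preserving submatrix and removes as few entries as possible. Hochbaum and Levin [2013] gave a 3-approximation algorithm for it. Its running time is $O(mn)$ for a fixed permutation of the columns, and $O(m^2n)$ overall once each row has been sorted. We give a short, self-contained proof of this result, including its extension to nonnegative weights on the entries. Our algorithm charges individual entries instead of rows and columns. The approximation factor then follows from one chain of inequalities, and the running time from the fact that each charge consumes one of $2mn$ list items.

## 1. INTRODUCTION

A central task in the analysis of expression data, as Cheng and Church [2000] point out, is to find genes that rise and fall together across a set of conditions. Ben-Dor et al. [2003] modeled such a pattern as an *order-preserving* submatrix of a real $m\times n$ matrix $A=(a_{ij})$. This is a submatrix whose columns can be permuted to make every row strictly increasing. They showed that finding a largest one is NP-hard.

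In the complementary problem, MinOPSM, one deletes rows and columns so as to leave an order-preserving submatrix, possibly empty. The cost is the number of deleted entries. In *weighted MinOPSM* each entry $e$ has a weight $w(e)\ge 0$, and the cost is the total weight of the deleted entries. An entry is paid for only once, even if both its row and its column are deleted.

Hochbaum and Levin [2013] attach variables to the rows and columns, which makes the objective quadratic. By approximating its linear part they obtain a factor of 5. For the factor of 3 they impose a budget on the number of deleted rows and apply a primal-dual algorithm to the resulting partial cover problem. They bound the deleted rows and the deleted columns separately, and run through all budgets. To achieve their running time they maintain, for each row, a changing list of violated constraints, with pointers from the columns into these lists.

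The factor of 3 can also be derived from general results. The cost is a monotone submodular function of the set of deleted rows and columns, and each constraint involves three of them. The covering algorithms of Iwata and Nagano [2009] and of Koufogiannakis and Young [2013] therefore apply. That route goes through a continuous extension of the cost and an analysis based on submodularity. It does not by itself give the time bound, since a single permutation may have $\Theta(mn^2)$ constraints.

The proof given here rests on the fact that the cost is *linear in the entries*. For unit weights and a fixed permutation the idea is as follows. A violation of the order involves one row and two columns. As long as some violation has an unmarked entry in each of these three, choose one such entry from each and mark the chosen entries. At the end, delete the rows and columns that are fully marked. The groups of marked entries are disjoint and have size at most 3, and every feasible solution deletes an entry of each group. This gives the factor of 3. We carry out the weighted form of this argument in one scan of the matrix. It needs no linear program, row budget, submodularity, or stored list of violations.

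The ingredients have the following origins. Subtracting equal amounts of weight is the local-ratio step of Bar-Yehuda and Even [1981; 1985]. The closest use of it that we know is by Bar-Yehuda and Rawitz [2002], who obtained 2-approximations for vertex deletion problems in which one also pays for the incident edges. Our step may also be viewed as a discrete form of the greedy step of Koufogiannakis and Young. From Hochbaum and Levin we take the ideas of trying one permutation per row and of comparing only adjacent nondeleted columns; both are justified anew here. Our contribution is to combine these ideas so that the whole result, with the weights and the running time, has a short direct proof.

*Article Outline.* Section 2 gives the algorithm and its analysis for a fixed permutation. Section 3 deduces the result for MinOPSM, and Section 4 concludes.

## 2. A FORMULATION ON THE ENTRIES AND A 3-APPROXIMATION ALGORITHM

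### 2.1. Problem Formulation

Throughout this section the permutation is fixed, and the columns are numbered according to it. An *entry* means a position of the matrix. A *line* is a row or a column, regarded as a set of entries. A solution is a set of lines to delete, and its cost is $w(D)=\sum_{e\in D}w(e)$, where $D$ is the union of these lines. It is *feasible* if each nondeleted row is strictly increasing along the nondeleted columns.

A *conflict* is a triple $(i,j,k)$ with $j<k$ and $a_{ij}\ge a_{ik}$. Its three lines are row $i$, column $j$, and column $k$. A feasible solution must delete at least one line of every conflict.

Comparisons and arithmetic operations are counted as unit time.

### 2.2. Data Structures

Each entry $e$ has a *residual weight* $r(e)$, initially $w(e)$. Each line has its own list, which initially holds all entries of that line in any order. Thus an entry starts out in two lists, but has a single residual weight. A line is deleted exactly when its list becomes empty.

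The nondeleted columns are kept in increasing order in a doubly linked list. We write $\mathrm{prev}(k)$ for the current predecessor of column $k$ in it.

### 2.3. The Algorithm

The algorithm has one operation, which it applies to a conflict whose three lines are nondeleted.

> **Charge$(i,j,k)$**
>
> 1. Let $T$ be the set of first entries of the lists of row $i$, column $j$, and column $k$. Among these three lists choose one whose first entry has the least residual weight, and call that weight $\delta$.
> 2. Subtract $\delta$ from $r(e)$ for each $e\in T$.
> 3. Remove the first entry from the chosen list only. If that list is now empty, delete its line.

Two of the lists may begin with the same entry. In that case $|T|=2$, and $\delta$ is subtracted from that entry once. Residual weights never increase and never become negative, and an entry leaves a list only when its residual weight is zero.

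The algorithm is the following scan.

> **for** $i=1,\dots,m$, **for** $k=1,\dots,n$:
>
> > **while** row $i$ and column $k$ are nondeleted, $j=\mathrm{prev}(k)$ exists, and $a_{ij}\ge a_{ik}$:
> >
> > > Charge$(i,j,k)$.

The value of $j$ is read again at each test of the while condition. The output is the set of deleted lines.

**LEMMA 2.1.** *The algorithm halts in $O(mn)$ time with a feasible solution.*

PROOF. The lists of the lines initially hold $2mn$ items, and each call to Charge removes one. Hence there are at most $2mn$ calls and at most $3mn$ tests of the while condition. Each takes constant time, and the initialization takes $O(mn)$ time.

Now fix a row $i$ that is never deleted. We show by induction on $k$ that, from the end of the while loop for $(i,k)$ onward, row $i$ is strictly increasing along the nondeleted columns among $1,\dots,k$. For $k=0$ there is nothing to prove. When the loop for $(i,k)$ ends, either column $k$ is deleted, or it has no predecessor, or $a_{i,\mathrm{prev}(k)}<a_{ik}$. In each case the claim extends from $k-1$ to $k$. Later deletions preserve it, since a subsequence of an increasing sequence is increasing. The case $k=n$ gives feasibility. ∎

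### 2.4. Approximation Ratio

**THEOREM 2.2.** *For a fixed permutation of the columns and nonnegative weights on the entries, the algorithm is a 3-approximation algorithm for weighted MinOPSM and runs in $O(mn)$ time.*

PROOF. By Lemma 2.1 it remains to bound the cost. Let $D$ be the set of entries deleted by the algorithm, and $D^*$ the set deleted by an optimal solution. Let $T_t$ and $\delta_t$ be the set and the amount in the $t$-th call to Charge. For any set $X$ of entries, the final residual weights satisfy
$$w(X)-r(X)=\sum_t\delta_t\,|T_t\cap X|.$$

Every entry of $D$ has left the list of a deleted line, so $r(D)=0$. Each $T_t$ contains an entry from each of the three lines of a conflict, and $D^*$ contains one of these lines entirely, so $|T_t\cap D^*|\ge1$. Since $|T_t|\le 3$ and $r(D^*)\ge0$,
$$w(D)=\sum_t\delta_t\,|T_t\cap D|\;\le\;3\sum_t\delta_t\;\le\;3\sum_t\delta_t\,|T_t\cap D^*|\;\le\;3\,w(D^*).\qquad∎$$

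## 3. THE CHOICE OF THE PERMUTATION

For each row $i$, let $\pi_i$ be a permutation of the columns that sorts that row in nondecreasing order, with ties broken arbitrarily.

**THEOREM 3.1.** *MinOPSM and weighted MinOPSM have a 3-approximation algorithm that, after sorting each row once, runs in $O(m^2n)$ time.*

PROOF. Run the algorithm of Section 2 for each of $\pi_1,\dots,\pi_m$ and return the cheapest solution. This takes $O(m^2n)$ time.

Fix an optimal solution. If it deletes all entries, then no solution costs more, and we are done. Otherwise it keeps some row $i$. That row has distinct values in the kept columns, so exactly one order of these columns makes it increasing, namely the order induced by $\pi_i$. The optimal solution is therefore feasible for $\pi_i$. By Theorem 2.2, the run for $\pi_i$ costs at most three times the optimum. Unit weights give the statement for MinOPSM. ∎

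The running time is counted as in Hochbaum and Levin [2013], whose algorithm needs the same $m$ sorted orders and whose bound has no separate term for computing them. Sorting takes $O(mn\log n)$ time, which is within $O(m^2n)$ whenever $\log n=O(m)$. Some such term is unavoidable for arbitrary real input. For $m=1$ and unit weights, the optimum is zero exactly when the $n$ values are distinct. Any 3-approximation thus decides element distinctness, which requires $\Omega(n\log n)$ operations in the algebraic computation tree model [Ben-Or 1983].

## 4. CONCLUSIONS

We have given a short proof of the 3-approximation theorem of Hochbaum and Levin for MinOPSM, with the same running time and with the weighted and unweighted problems treated together. The overlap between deleted rows and deleted columns, which makes the objective quadratic in the row and column variables, is handled by letting a row and a column share the residual weight of their common entry.
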